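# The price of the union bound: sharp limits on coverage transfer from reported to true labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set calibrated on a reported label can be extended to the true label by adding every label compatible with a retained report and summing the failure probabilities. That bound is known to be attained, but a different construction might do better with the same information. This study compares such expansions with all predictors, randomized ones included, when alphabets are finite, the law of each link in a reporting chain is known, and the dependence between links is arbitrary. With $k\ge2$ links, a predictor with worst-case miscoverage $\alpha$ can be replaced by a random expansion of at most $\sigma\ge1$ times its mean size whose failure probabilities sum to at most $k\sigma\alpha/(2\sigma-1)$. For $\alpha\le1/(2k)$, an explicit construction shows that this constant is optimal even when every compatibility map is tuned to the laws. With two links there are therefore problems in which coverage 0.90 is attainable, yet at the same size neither the union bound nor any deterministic predictor guarantees appreciably more than 0.80. With two links, $K$ true labels, and a fixed coverage level, the largest ratio of sizes is $K^{1/3}$ up to logarithmic factors. The extremal examples use unordered sets and very large report alphabets, and a smaller gap is proved for intervals on a five-point injury scale. The construction also yields tripartite graphs whose triangle covering number approaches $3/2$ times its fractional value, the largest ratio possible.

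## 1. Introduction

Safety analysts often observe an outcome only through a report. A crash database pairs covariates $X$ with a police-reported injury $\tilde Y$, and a separate hospital linkage study pairs the report with the medically assessed injury $Y$. When no sample contains all three, a prediction set for $Y$ must be assembled from the two pairs. It must also remain valid if reporting errors fall on exactly the records where they do the most harm.

The CHOIR framework of Rafe and Das (2026) handles this problem by expansion. It calibrates a set $\tilde C(X)$ that misses the report with probability at most $\alpha$, declares a map $\mathcal T$ with $\mathbb P\{Y\notin\mathcal T(\tilde Y)\}\le\delta$, and returns $\bigcup_{t\in\tilde C(X)}\mathcal T(t)$. Their Theorem 3.31 gives coverage $1-\alpha-\delta$. Their Theorem 3.33 shows, for a banded map, that this constant cannot be raised and that neither end of the band can be trimmed. Those sharpness statements keep the form of the construction fixed, so they do not say how much another construction could gain.

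One might expect no gain, because unknown dependence allows the two failures to be disjoint. Three questions test that expectation. RQ1 asks for the class of predictors within which expansions are optimal. RQ2 asks how much coverage the best expansion gives up at a prescribed size. RQ3 asks how much size it gives up at a prescribed coverage.

The answers take four forms. First, classical duality shows that with two links every deterministic predictor contains an expansion with the same guarantee, and that a graded, randomized expansion is optimal among all predictors (Proposition 3.4). Second, Theorem 3.6 determines the worst-case trade-off between expansions and general predictors for any number $k\ge2$ of links, when $\alpha\le1/(2k)$ and the predictor uses at most half the labels on average. At equal size the loss in miscoverage is exactly a factor $k$. Third, for two links and fixed coverage, Theorem 3.9 places the worst ratio of sizes at $K^{1/3}$ up to logarithms. Both theorems allow unordered sets and report alphabets of any finite size. Fourth, the same construction shows that the bound of Lovász (1975) for tripartite hypergraphs is already sharp for the triangles of a tripartite graph (Corollary 3.11).

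Section 2 reviews earlier work, and Section 3 gives the guarantees. Section 4 treats two ordinal examples, Sections 5 and 6 discuss interpretation and limits, and Appendix A contains the two lower-bound constructions.

## 2. Related work

### 2.1 Coverage transfer and staged calibration

Cauchois et al. (2022) and Stutz et al. (2023) study prediction sets under weak or ambiguous labels. Einbinder et al. (2024) and Sesia et al. (2023) obtain clean-label guarantees from conditions on the noise. The closest precedent for the information structure used here is Gong et al. (2023), who calibrate a two-module cascade without end-to-end data by combining module-level quantiles. Calafiore (2026) also allocates risk across modules by a union bound. Kotte (2026) improves on Bonferroni allocation through joint calibration, which requires records observed at all stages.

### 2.2 Marginal problems and randomization

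Duality for prescribed marginals is classical (Strassen, 1965; Kellerer, 1984), and Rüschendorf (1991) treats overlapping marginals. Proposition 3.4 is a finite instance of that theory. Ramdas and Manole (2023) use an independent uniform threshold to strengthen Markov's inequality. Gasparin and Ramdas (2024) apply the device to merged prediction sets, where majority vote guarantees $1-2\alpha$ and a randomized vote guarantees $1-\alpha$. That factor of two compares two particular rules. The factor studied here compares the best expansion with the best predictor at a matched size.

### 2.3 Covering problems

Lovász (1975) proved that an $r$-partite $r$-uniform hypergraph has a cover of at most $r/2$ times its fractional covering number. Aharoni et al. (1996) extended the rounding argument and proved its sharpness with hypergraphs built on sums of integers. Theorem 3.6(i) and Lemma 3.7 adapt those ideas. Their examples do not apply directly, because the objects to be covered here are paths closed by one further edge. Hypergraphs that arise from graphs in this way have special structure (Guruswami and Sandeep, 2020). The construction that supplies this structure shifts labels and hides most of them, in the spirit of the hardness gadgets of Svensson (2013) and Guruswami and Lee (2016).

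For triangles in general graphs, Krivelevich (1995) bounded the ratio of the covering number to its fractional value by 2, and Chapuy et al. (2014) showed that 2 is asymptotically sharp. For tripartite graphs, Haxell and Kohayakawa (1998) bounded the ratio of the covering number to the packing number by 1.956, and Szestopalow (2016) lowered this to $28/15$.

### 2.4 The gap

The statistical work above establishes that particular compositions are valid, or that their bounds are attained. It does not determine how far the best composition can lie from the best predictor. To the author's knowledge, the lower bound in Theorem 3.6, both bounds in Theorem 3.9, and Corollary 3.11 are new.

## 3. Framework and guarantees

Following the convention of Rafe and Das, each result heading records its provenance. *Specialized* and *adapted* mark known arguments applied to the present setting, and *derived* marks new statements.

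### 3.1 Setup and standing assumption

Let $k\ge2$, and let $Z_0=X,\ Z_1,\dots,\ Z_k=Y$ take values in finite sets $\mathcal Z_0=\mathcal X,\ \mathcal Z_1,\dots,\ \mathcal Z_k=\mathcal Y$, with $|\mathcal Y|=K$. CHOIR has $k=2$ and $Z_1=\tilde Y$. Longer chains describe an outcome that passes through several coding systems.

**Assumption 3.1 (Known links).** The law $P_i$ of $(Z_{i-1},Z_i)$ is known for each $i$, and nothing else is known about the joint law.

Call $(P_1,\dots,P_k)$ a *chain*, and write $\Pi$ for the nonempty set of joint laws with these pair marginals. A *predictor* is a set $C(X,U)\subseteq\mathcal Y$, where the seed $U$ is independent of $(Z_0,\dots,Z_k)$. With inclusion probabilities $u(x,y)=\mathbb P\{y\in C(x,U)\}$, define

$$
\operatorname{err}(C)=\max_{Q\in\Pi}\mathbb E_Q[1-u(X,Y)],\qquad
\operatorname{size}(C)=\mathbb E\sum_{y}u(X,y).
$$

The predictor is *deterministic* if $u$ takes only the values 0 and 1.

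**Definition 3.2 (Expansion).** An expansion is a tuple $T$ of relations $T_i\subseteq\mathcal Z_{i-1}\times\mathcal Z_i$. Its output $C^\oplus(x)$ is the set of labels reachable from $x$ through $T_1,\dots,T_k$. Its *budget* and size are

$$
\operatorname{bud}(T)=\sum_{i=1}^kP_i(T_i^c),\qquad
\operatorname{size}(T)=\mathbb E|C^\oplus(X)|.
$$

A *random expansion* draws $T$ independently of the test record, and both quantities are averaged over the draw.

The union bound gives $\operatorname{err}(C^\oplus)\le\operatorname{bud}(T)$. CHOIR with an independent calibration sample is a random expansion of budget at most $\alpha+\delta$. Definition 3.2 allows every base model and every compatibility map, and it requires neither contiguity nor reflexivity. The lower bounds below therefore cover each narrower version.

### 3.2 What expansions already achieve

**Definition 3.3 (Graded expansion).** Given costs $d_i:\mathcal Z_{i-1}\times\mathcal Z_i\to[0,1]$, let $d^*(x,y)$ be the least total cost of a path from $x$ to $y$. The graded expansion returns $\{y:d^*(x,y)<U\}$, with $U$ uniform on $[0,1]$.

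**Proposition 3.4 (Optimal forms; *specialized*; Strassen, 1965; Kellerer, 1984).**

(i) *A graded expansion has $\operatorname{err}\le\sum_i\mathbb E_{P_i}d_i$.*

(ii) *For every predictor $C$ there are costs $d_i$ with values in $[0,1]$ such that, on every path,*

$$
u(z_0,z_k)+\sum_{i=1}^kd_i(z_{i-1},z_i)\ge1,
\qquad\text{and}\qquad
\sum_{i=1}^k\mathbb E_{P_i}d_i\le\operatorname{err}(C).\tag{1}
$$

*The associated graded expansion has no larger error and no larger size than $C$.*

(iii) *If $k=2$ and $C$ is deterministic, some expansion satisfies $C^\oplus\subseteq C$ and $\operatorname{bud}(T)=\operatorname{err}(C)$.*

*Proof.* (i) Given the record, the miss probability is at most $d^*(X,Y)\le\sum_id_i(Z_{i-1},Z_i)$. Take expectations.

(ii) Linear programming duality gives real functions $h_i$ on $\mathcal Z_{i-1}\times\mathcal Z_i$ such that $\sum_ih_i\ge1-u$ on every path and $\sum_i\mathbb E_{P_i}h_i=\operatorname{err}(C)$. For $0<i<k$, let $\phi_i(z)$ be the least value of $h_1+\dots+h_i$ along a path ending at $z$, and put $\phi_0=\phi_k=0$. Set

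$$
h_i'(z,z')=h_i(z,z')+\phi_{i-1}(z)-\phi_i(z').
$$

This change preserves every full path sum, and hence the total expectation. For $i<k$, the definition of $\phi_i$ gives $h_i'\ge0$. Each value of $h_k'$ is a full path sum, so $h_k'\ge0$ as well. Now $d_i=\min(h_i',1)$ satisfies (1), and the graded expansion has inclusion probabilities $(1-d^*)_+\le u$.

(iii) For $\theta$ uniform on $[0,1]$, let $T_1=\{d_1<\theta\}$ and $T_2=\{d_2<1-\theta\}$. By (1), a reachable label has $u>0$ and so belongs to $C$. The mean budget is at most $\operatorname{err}(C)$, so some value of $\theta$ gives a budget at most $\operatorname{err}(C)$. The union bound gives the reverse inequality. ∎

**Remark 3.5 (Finite samples).** Part (i) uses only bounds on the mean costs. For $k=2$, declare $\mathbb E\,d_2(\tilde Y,Y)\le\delta$, fix a score $S$, and take $d_1=\min\{1,(S-\tau)_+\}$. Given $n$ calibration pairs exchangeable with the test pair and a level $\alpha_1\in(0,1)$, choose the least $\tau$ for which $1+\sum_{j\le n}d_1(X_j,\tilde Y_j)\le\alpha_1(n+1)$, or $\tau=\infty$ if there is none. Conformal risk control (Angelopoulos et al., 2024) bounds the expected test cost by $\alpha_1$. The graded expansion then has coverage at least $1-\alpha_1-\delta$.

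### 3.3 The exact price of the union bound

For $0<\rho\le w\le1$, consider the chains on which some predictor has $\operatorname{err}\le\alpha$ and $\operatorname{size}\le\rho K$. On each of them, take the least budget of a random expansion with $\operatorname{size}\le wK$. Let $B_k(\alpha,\rho,w)$ be the supremum of this budget over all such chains, with alphabets of any finite size.

**Theorem 3.6 (Worst-case trade-off; (i) *adapted*, (ii) *derived*).**

(i) *If a predictor has error at most $\alpha$ and size at most $s$, then for every $\sigma\ge1$ there is a random expansion with*

$$
\operatorname{size}\le\sigma s,\qquad
\operatorname{bud}\le\frac{k\sigma}{2\sigma-1}\,\alpha .
$$

(ii) *Let $0<\alpha\le1/(2k)$, $0<\rho\le1/2$, and $w_0=\sqrt{\rho/2}$. Then*

$$
B_k(\alpha,\rho,w)=
\begin{cases}
\dfrac{k\alpha\,w}{2w-\rho},&\rho\le w\le w_0,\\[2ex]
\dfrac{k\alpha\,(1-w)}{2(1-w_0)^2},&w_0\le w\le1.
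\end{cases}\tag{2}
$$

*In particular, for these $\alpha$ the constant in (i) is optimal for every $k$ and $\sigma$.*

For example, take two links and suppose that coverage 0.90 is attainable with 2% of the labels. In the worst case the best expansion certifies 0.80 at that size and about 0.867 at twice that size. It reaches 0.90 only with 19% of the labels.

The lower bound starts from an inequality for sumsets. Fix $\kappa\in(0,1]$ and positive integers $m,q$ with $m+1\le q\le km+1$. Define a law $\pi$ on $\{0,\dots,m\}$ and a set $H$ of $q$ integers by

$$
\pi(j)=\frac\kappa q\quad(1\le j\le m),\qquad
\pi(0)=1-\frac{\kappa m}q,\qquad
H=\{km-q+1,\dots,km\}.\tag{3}
$$

**Lemma 3.7 (Sumset inequality; *adapted*; cf. Aharoni et al., 1996).** *For all $A_1,\dots,A_k\subseteq\{0,\dots,m\}$,*

$$
\frac1\kappa\sum_{i=1}^k\pi(A_i^c)+\frac{|(A_1+\dots+A_k)\cap H|}q\ge1 .
$$

*Proof.* If some $A_i$ is empty, the first term is at least 1. Otherwise apply repeatedly the inequality $|A+B|\ge|A|+|B|-1$ for nonempty sets of integers. It shows that the sumset misses at most $\sum_i|A_i^c|$ elements of $\{0,\dots,km\}$. Every atom of $\pi$ has mass at least $\kappa/q$, so $|A_i^c|/q\le\pi(A_i^c)/\kappa$. ∎

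The lemma controls expansions that treat a given integer shift in the same way wherever it occurs. General maps can escape it by using the location of the shift, as Section 4.1 shows. The main construction removes that possibility.

**Proposition 3.8 (A chain that defeats every map; *derived*).** *Fix $k\ge2$, $\kappa\in(0,1]$, $\lambda\in(0,1)$, and $\varepsilon>0$. There are chains, with $K$ arbitrarily large, on which some predictor satisfies*

$$
\operatorname{err}\le\frac{\kappa(2-\lambda)^2}{2k},\qquad
\frac{\operatorname{size}}K\le\frac{\lambda^2}2+\varepsilon,\tag{4}
$$

*while every random expansion satisfies*

$$
\frac{\operatorname{bud}}\kappa+\frac{\operatorname{size}}K\ge1-\varepsilon.\tag{5}
$$

The proof is in Appendix A.1. Each stage groups labels into numbered blocks, and the next stage shifts the numbering and keeps a small sample from each block. The samples are large enough to reproduce the density of any set chosen by the preceding stage. They are too sparse to let two stages coordinate those densities.

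*Proof of Theorem 3.6.* (i) Take costs satisfying (1), and put $\lambda=1/\sigma$ and $\ell=(2-\lambda)/k$. The $k+1$ numbers $\lambda,\ell,\dots,\ell$ sum to 2 and none exceeds 1. They are therefore the lengths of vectors $v_0,\dots,v_k\in\mathbb R^3$ that sum to zero. For $\xi$ uniform on the unit sphere, set

$$
\theta_i=\tfrac12\bigl(|v_i|+\langle\xi,v_i\rangle\bigr).
$$

Then $\sum_{i=0}^k\theta_i=1$, and $\theta_i$ is uniform on $[0,|v_i|]$ by Archimedes' theorem. This device goes back to the Colonel Blotto solution of Gross and Wagner (1950).

Let $T_i=\{d_i<\theta_i\}$. A pair is omitted with probability at most $d_i/\ell$, so the budget is at most $\alpha/\ell$. If $y\in C^\oplus(x)$, then (1) gives $u(x,y)>\theta_0$, an event of probability at most $u(x,y)/\lambda$. Hence the size is at most $\sigma s$.

(ii) For $w\le w_0$, the upper bound is (i) with $\sigma=w/\rho$. For $w\ge w_0$, mix the expansion obtained at $w_0$ with the complete relations, which have budget 0 and size $K$.

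For the lower bound, take $\lambda\in(0,1)$ and $f\in(0,1]$ with $f\lambda^2/2<\rho$. Apply Proposition 3.8 with $\kappa=2k\alpha/(2-\lambda)^2\le1$, and let $K'$ be its number of labels. Add unused labels to reach $K=\lceil K'/f\rceil$. For small $\varepsilon$, the predictor in (4) has error at most $\alpha$ and size at most $\rho K$. Removing unused labels from an expansion preserves its budget and cannot increase its size. Letting $\varepsilon\to0$ and $K'\to\infty$ in (5) therefore gives

$$
B_k(\alpha,\rho,w)\ge\frac{2k\alpha}{(2-\lambda)^2}\Bigl(1-\frac wf\Bigr).
$$

By continuity this holds for all $\lambda,f\in(0,1]$ with $f\lambda^2/2\le\rho$. The choices $(\lambda,f)=(\rho/w,\,2w^2/\rho)$ and $(2w_0,1)$ give the two lines of (2). The last claim follows by taking $\rho\le1/(2\sigma^2)$ and $w=\sigma\rho$. ∎

### 3.4 Size at equal coverage

With two links, the constant in Theorem 3.6(i) exceeds 1 for every $\sigma$. No fixed enlargement therefore restores the original coverage on all chains. To measure the enlargement required, define

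$$
\Gamma_\alpha(K)=\sup\frac{\min\{\operatorname{size}(T):T\text{ a random expansion},\ \operatorname{bud}(T)\le\alpha\}}{\min\{\operatorname{size}(C):\operatorname{err}(C)\le\alpha\}}.
$$

The supremum runs over two-link chains with $K$ true labels and arbitrary finite covariate and report alphabets.

**Theorem 3.9 (Cube-root law; *derived*).** *There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1)$ and all $K\ge K_0(\alpha)$,*

$$
\frac{c\,K^{1/3}}{(\ln K)^{7/3}}\le\Gamma_\alpha(K)\le5\Bigl(\frac K\alpha\Bigr)^{1/3}.
$$

*The upper bound holds for every $K$.*

The lower bound is proved in Appendix A.2. The upper bound gives each report its own threshold, since the common thresholds of Theorem 3.6 yield only order $\sqrt K$.

*Proof of the upper bound.* Let a predictor have error at most $\alpha$ and size $s$. Take costs as in (1) and write $f=1-d_1$, so that $u(x,y)\ge f(x,t)-d_2(t,y)$. Fix an integer $n\ge1$.

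For each report $t$, list the values $d_2(t,y)$ as $b_1\le\dots\le b_K$, suppressing the dependence on $t$. Put $b_0=0$, and $b_j=1$ for $j>K$. Define

$$
g_t(\theta)=
\begin{cases}
\theta-b_j,&b_j\le\theta<b_{j+1},\quad 0\le j<n,\\
(\theta-b_n)/n,&\theta\ge b_n.
\end{cases}
$$

For $\theta$ uniform on $[0,1]$ we have $\mathbb P\{g_t(\theta)\le a\}\le2na$. The quantile function $Q_t$ of $g_t(\theta)$ thus satisfies $Q_t(p)\ge p/(2n)$. Draw one uniform variable $W$. For each $t$, draw $\theta_t$ from the conditional law of $\theta$ given $g_t(\theta)=Q_t(W)$. Every $\theta_t$ is uniform, and $g_t(\theta_t)\ge W/(2n)$ for all $t$ simultaneously. Set

$$
T_1=\{(x,t):f(x,t)>\theta_t+(\theta_t-b_n)_+/n\},\qquad
T_2=\{(t,y):d_2(t,y)\le\theta_t\}.
$$

Suppose $(x,t)\in T_1$ and $(t,y)\in T_2$. If $b_j\le\theta_t<b_{j+1}$ with $j<n$, then $d_2(t,y)\le b_j$, so $u(x,y)>\theta_t-b_j$. If $\theta_t\ge b_n$, then $u(x,y)>(\theta_t-b_n)/n$. In both cases $u(x,y)>g_t(\theta_t)\ge W/(2n)$, and so the size is at most $2ns$.

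The pair $(t,y)$ is omitted with probability $d_2(t,y)$. The pair $(x,t)$ is omitted with probability at most $d_1(x,t)+(f(x,t)-b_n)_+/n$. Moreover,

$$
n\,(f(x,t)-b_n)_+\le\sum_yu(x,y).
$$

For $n\le K$ this follows by summing over the $n$ labels of least cost, and for $n>K$ the left side is zero. The budget is therefore at most $\alpha+s/n^2$.

Finally, use the complete relations instead with probability $\min\{1,s/(\alpha n^2)\}$. The budget becomes at most $\alpha$, and the size is at most $s\{2n+K/(\alpha n^2)\}$. Take $n=\lceil(K/\alpha)^{1/3}\rceil$. ∎

**Remark 3.10 (What the lower bounds cover).** For random expansions, the lower bounds concern the budget, which is the guarantee that the union bound supplies. For $k=2$, Proposition 3.4(iii) extends both lower bounds to the actual worst-case miscoverage of every deterministic predictor, however it is built or analyzed.

### 3.5 A consequence for triangle covers

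For a graph $\mathcal G$, let $\tau(\mathcal G)$ be the least number of edges meeting every triangle. Let $\tau^*(\mathcal G)$ be the least total of nonnegative edge values that sum to at least 1 on every triangle. For tripartite graphs, Lovász's theorem gives $\tau\le\frac32\tau^*$.

**Corollary 3.11 (Sharpness for tripartite graphs; *derived*).** *For every $\eta>0$ there is a simple tripartite graph containing a triangle with $\tau\ge(\frac32-\eta)\tau^*$.*

A family of edge-disjoint triangles has at most $\tau^*$ members. The best constant in Tuza's covering and packing problem for tripartite graphs is therefore at least $3/2$.

*Proof.* Apply Proposition 3.8 with $k=2$, $\kappa=1$, and $\lambda=2/3$. On the complete tripartite graph with parts $\mathcal X,\mathcal Z_1,\mathcal Y$, use the weights

$$
\omega_{xt}=P_1(x,t),\qquad \omega_{ty}=P_2(t,y),\qquad \omega_{xy}=\mathbb P(X=x)/K.
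$$

Given a triangle cover, let $T_1$ and $T_2$ be the edges of the first two types that lie outside it. The cover contains $xy$ whenever $y\in C^\oplus(x)$, so its weight is at least $1-\varepsilon$ by (5). By (1) and (4), the values $(d_1,d_2,u)$ form a fractional cover of weight at most $\frac49+\frac29+\varepsilon$. Both facts survive deletion of the edges of weight zero. Call the remaining weighted graph $\mathcal G_0$, and let it have $v$ vertices.

The weights are removed by a random blow-up, a standard step also used by Baron and Kahn (2016). Replace each vertex by $N$ copies, and join each pair lying over an edge $e$ independently with probability $\omega_e$. A *transversal copy* of $\mathcal G_0$ uses one vertex from each class and contains all the required edges.

For a fixed pair over $e$, the number of ways to complete the rest of such a copy has mean $N^{v-2}\prod_{e'\ne e}\omega_{e'}$. There are $O(N)$ edge indicators that affect this count by at most $N^{v-3}$ each, and $O(N^2)$ that affect it by at most $N^{v-4}$ each. By the bounded differences inequality, with probability tending to one, all these counts and all edge counts between classes are within a factor $1+o(1)$ of their means.

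In such a graph, a uniformly chosen transversal copy contains a given edge over $e$ with probability $(1+o(1))/(\omega_eN^2)$. A minimum cover of the blow-up restricts to a cover of the copy, and the restriction has expected weight $(1+o(1))\tau/N^2$. Hence $\tau\ge(1-\varepsilon-o(1))N^2$. Lifting the fractional cover gives $\tau^*\le(\frac23+\varepsilon+o(1))N^2$. Take $\varepsilon$ small and $N$ large. ∎

## 4. Results on an ordinal scale

### 4.1 Constant bands under additive error

Take $k=2$ and $q=2m+1$ in (3), with reports and labels in $\{1,\dots,K\}$. Let $X$ have any law on $\{1,\dots,K-2m\}$. Define the links by $\tilde Y=X+J_1$ and $Y=\tilde Y+J_2$, where $X,J_1,J_2$ are independent and $J_1,J_2\sim\pi$.

The random interval $\{y:0\le y-X<qU\}$ has size $m+1$. Under every law in $\Pi$, its miscoverage is $\mathbb E(J_1+J_2)/q=\kappa m(m+1)/q^2$.

Now combine any base set with a constant band. For each $x$, apply Lemma 3.7 with $A_1$ the shifts retained by the base set and $A_2$ the shifts inside the band. Averaging gives $\operatorname{bud}/\kappa+\operatorname{size}/q\ge1$. At size $m+1$ the budget is thus at least $\kappa m/q$, which is larger by the factor $2-1/(m+1)$. For $K=5$, $m=1$, and $\kappa=0.45$, the random interval covers at 0.90 with mean width two. No constant band certifies more than 0.85 at that width.

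A category-dependent map removes this loss. Mark every $q$th integer, with a uniformly random offset, and let both relations send $z$ to the interval from $z$ to the first mark at or above $z$. A shift of $j$ is omitted with probability $j/q$, so this random expansion matches the random interval. The marks are a shared reference of the kind that Proposition 3.8 eliminates.

### 4.2 A five-category example against all maps

Number the KABCO injury categories from 1 (no injury) to 5 (fatal). Table 1 specifies a chain with three equally likely covariate values. Its reporting errors are under-reporting by one category and over-reporting by two from category 4, both of which Rafe and Das consider.

**Table 1.** Link probabilities in units of $1/30$. Category 5 has probability zero.

| Report | Covariate (mass) | True label (mass) |
|---|---|---|
| 1 | $x_1$ (8) | 1 (8) |
| 2 | $x_1$ (1), $x_2$ (9) | 2 (9), 3 (1) |
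| 3 | $x_2$ (1), $x_3$ (8) | 3 (8), 4 (1) |
| 4 | $x_1$ (1), $x_3$ (2) | 2 (2), 4 (1) |

**Proposition 4.1 (A gap for intervals; *derived*).** *On this chain a random nonempty interval has error $0.10$ and size $11/6$. Every random expansion of budget at most $0.10$, and every deterministic predictor of error at most $0.10$, has size at least $2$.*

*Proof.* Assign the intervals $\{1\}$, $\{2\}$, and $\{2,3\}$ to $x_1,x_2,x_3$, and extend upward by one category with probability $1/2$. The size is $11/6$. Give cost $1/2$ to the six pairs of mass 1 in Table 1 and cost 0 to the other listed pairs. On each of the 13 possible triples $(x,t,y)$, the miss probability equals the sum of the two costs. The error is therefore $3/30$.

For the lower bound, give weight 1 to the triples $(x_1,1,1)$, $(x_2,2,2)$, $(x_3,3,3)$, and $(x_3,4,2)$, and weight $1/2$ to the other nine. The weight through any listed pair is at most its mass, and the weight through any pair $(x,y)$ is at most 1. For a fixed expansion, each triple has an omitted link or has $y\in C^\oplus(x)$. Hence

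$$
30\operatorname{bud}+3\operatorname{size}\ge17/2.
$$

The left side is an integer, so it is at least 9. Averaging extends this to random expansions, and Proposition 3.4(iii) covers deterministic predictors. ∎

## 5. Discussion

For an agency that requires deterministic output, the results support the form of CHOIR's transfer step. Under Assumption 3.1 with two links, any gain available to a deterministic rule can be obtained by changing the base set and the map, provided arbitrary relations are allowed. Section 4.1 shows that restricting the map to a constant band can itself be costly.

If randomized output is acceptable, the union bound can lose its full factor $k$ even though the dependence is adversarial. An expansion must accept or reject each link outright. A graded expansion lets a small discrepancy on one link leave room for a larger discrepancy on another. Its guarantee averages over a seed that must be independent of the reporting process.

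The two main theorems also differ in their sensitivity to the coverage level. By Theorem 3.6(i), allowing the two-link budget to grow by a factor $1+\eta\le2$ reduces the size ratio to at most $(1+\eta)/(2\eta)$. The cube-root ratio is the price of insisting on the same guarantee exactly.

## 6. Conclusion

For RQ1, expansions are optimal among deterministic predictors on two-link chains, and graded expansions are optimal among all predictors. For RQ2, equation (2) gives the exact worst-case loss for $\alpha\le1/(2k)$ and $\rho\le1/2$. For RQ3, the worst two-link size ratio at fixed coverage is $K^{1/3}$ up to logarithms.

These conclusions have limits. The extremal chains use unordered sets and far more reports than true labels, so they do not estimate the loss on crash data. The sharp constants for intervals against arbitrary maps remain open, as do the growth rate when both alphabets have $K$ elements and the logarithmic factor in Theorem 3.9. An added assumption such as nondifferential reporting would shrink $\Pi$ and define a different comparison.

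## Appendix A. Deferred proofs

### A.1 Proof of Proposition 3.8

Put $\ell=(2-\lambda)/k$, let $q$ be large, and set $m=\lfloor\ell q\rfloor-1$. Then $m+1\le q\le km+1\le2q$. Take $\pi$ and $H$ from (3). Define block sizes by

$$
n_k=1,\qquad n_{k-1}=q^4,\qquad n_{i-1}=2q^3\,256^q\,n_i^2\quad(1\le i<k).
$$

*The chain.* An element $z\in\mathcal Z_i$ is a list of disjoint blocks $z[0],\dots,z[(k-i)m]\subseteq\mathcal Y$. For $i\ge1$ each block has $n_i$ labels, so an element of $\mathcal Z_k$ is a single label. For $i=0$, block $h$ has $qn_0$ labels if $h\in H$ and $n_0$ labels otherwise. Choose $K$ so that these blocks partition $\mathcal Y$. Then

$$
q^2n_0\le K\le q(q+1)n_0.\tag{A.1}
$$

Draw $Z_0$ uniformly. Given $Z_{i-1}$, draw $J_i\sim\pi$ independently. Then draw each $Z_i[h]$ independently and uniformly among the $n_i$-subsets of $Z_{i-1}[h+J_i]$. Let $P_i$ be the law of $(Z_{i-1},Z_i)$. The construction is invariant under permutations of $\mathcal Y$, which act transitively on each $\mathcal Z_i$. Consequently each of $Z_{i-1}$ and $Z_i$ is uniform given $J_i$.

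*Step 1 (the predictor).* Set $u(x,y)=(1-h/q)_+$ for $y\in x[h]$. The pair $(Z_{i-1},Z_i)$ determines $J_i$. Under every law in $\Pi$, therefore, each $J_i$ has law $\pi$, and $Y\in X[J_1+\dots+J_k]$ almost surely. Hence

$$
\operatorname{err}\le\frac{k\,\mathbb EJ_1}q=\frac{k\kappa\,m(m+1)}{2q^2}\le\frac{k\kappa\ell^2}2 .
$$

By (A.1),

$$
\frac{\operatorname{size}}K\le\frac1q+\frac1q\sum_{h\in H}\Bigl(1-\frac hq\Bigr)_+
\longrightarrow\int_{1-\lambda}^{2-\lambda}(1-a)_+\,da=\frac{\lambda^2}2
$$

as $q\to\infty$. This proves (4).

*Step 2 (near independence).* We show that for $1\le i<k$, every $j$, and all $A\subseteq\mathcal Z_{i-1}$ and $B\subseteq\mathcal Z_i$,

$$
\bigl|\mathbb P(Z_{i-1}\in A,\,Z_i\in B\mid J_i=j)-\mathbb P(Z_{i-1}\in A)\,\mathbb P(Z_i\in B)\bigr|\le\frac1{q\,16^q}.\tag{A.2}
$$

Let $r\le2q$ be the number of blocks at stage $i$, and put $\zeta=2qn_i^2/n_{i-1}=q^{-2}256^{-q}$. Given $Z_{i-1}$ and $J_i=j$, draw two independent versions $Z_i,Z_i'$. They share a label with probability at most $rn_i^2/n_{i-1}\le\zeta$. Two independent uniform elements of $\mathcal Z_i$ share a label with probability at most $r^2n_i^2/K$, which is also at most $\zeta$ because $K\ge rn_{i-1}$.

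Conditional on sharing no label, both pairs are uniform over all such pairs, by permutation invariance. Their laws are thus within total variation distance $\zeta$. For $g=\mathbb P(Z_i\in B\mid Z_{i-1},J_i=j)$, it follows that

$$
\operatorname{Var}g=\mathbb P(Z_i\in B,\,Z_i'\in B\mid J_i=j)-\mathbb P(Z_i\in B)^2\le\zeta .
$$

The Cauchy–Schwarz inequality now gives (A.2).

*Step 3 (from an expansion to sets of integers).* Since (5) is linear, it suffices to treat a fixed expansion. Let $R_i(z)\subseteq\mathcal Y$ be the labels reachable from $z\in\mathcal Z_i$. Thus $R_0=C^\oplus$, and $(z,z')\in T_i$ implies $R_i(z')\subseteq R_{i-1}(z)$. Draw $V$ uniformly on $[0,1]$, independently of everything else. For $0\le i<k$, define

$$
\gamma_{i,h}=\frac{|R_i(Z_i)\cap Z_i[h]|}{|Z_i[h]|},\qquad
S_i=\{h:\gamma_{i,h}>V\}.
$$

Fix $1\le i<k$, and let $\hat\gamma_h=|R_{i-1}(Z_{i-1})\cap Z_i[h]|/n_i$. Given $(Z_{i-1},J_i)$, this is a sample proportion with mean $\gamma_{i-1,h+J_i}$ and variance at most $1/(4n_i)$. When $(Z_{i-1},Z_i)\in T_i$, we have $\gamma_{i,h}\le\hat\gamma_h$. If in addition $S_i+J_i\not\subseteq S_{i-1}$, then $\gamma_{i-1,h+J_i}\le V<\hat\gamma_h$ for some $h$. That event has probability at most

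$$
\sum_h\mathbb E|\hat\gamma_h-\gamma_{i-1,h+J_i}|\le\frac{2q}{2\sqrt{n_i}}\le\frac1q .
$$

Therefore

$$
P_i(T_i^c)\ge\mathbb P(S_i+J_i\not\subseteq S_{i-1})-\frac1q\qquad(1\le i<k).\tag{A.3}
$$

On the last link, $(z,y)\in T_k$ exactly when $y\in R_{k-1}(z)$. Hence

$$
P_k(T_k^c)=1-\mathbb E\gamma_{k-1,J_k}=\mathbb E\,\pi(S_{k-1}^c).\tag{A.4}
$$

*Step 4 (decoupling).* Given $V$, draw $S_0',\dots,S_{k-1}'$ independently, each with the conditional law of the corresponding $S_i$. Set

$$
A_i=\{j\in\{0,\dots,m\}:S_i'+j\subseteq S_{i-1}'\}\quad(1\le i<k),\qquad A_k=S_{k-1}'.
$$

Then $A_1+\dots+A_k\subseteq S_0'$.

For fixed $V$, each $S_i$ is a function of $Z_i$, and the pair $(S_{i-1},S_i)$ takes at most $16^q$ values. By (A.2), its law given $V$ and $J_i=j$ is within total variation distance $1/q$ of the law of $(S_{i-1}',S_i')$ given $V$. Together with (A.3) and (A.4), this yields

$$
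P_i(T_i^c)\ge\mathbb E\,\pi(A_i^c)-\frac2q\qquad(1\le i\le k).
$$

By (A.1), we also have

$$
\frac{\operatorname{size}}K\ge\frac{qn_0}K\sum_{h\in H}\mathbb E\gamma_{0,h}
\ge\frac{\mathbb E|S_0'\cap H|}{q+1}
\ge\frac{\mathbb E|S_0'\cap H|}q-\frac1q .
$$

Apply Lemma 3.7 to each realization of $(A_1,\dots,A_k)$ and take expectations. The result is

$$
\frac{\operatorname{bud}}\kappa+\frac{\operatorname{size}}K\ge1-\frac{2k}{\kappa q}-\frac1q,
$$

which proves (5) for large $q$. ∎

### A.2 Proof of the lower bound in Theorem 3.9

Let $m$ be large, $L=\lceil16\ln m\rceil$, and $K=m^3L$.

*The chain.* The report $t$ is an $m\times L$ array of independent uniform labels, and $Y$ is a uniformly chosen entry of $t$. For the first link, draw $I$ uniformly from $\{1,\dots,m\}$, independently of $t$, and let $X=(F,G)$ be a pair of multisets. The multiset $F$ consists of the entries in the rows before $I$, completed to $mL$ elements with fresh independent uniform labels. The multiset $G$ consists of the entries in row $I$, completed in the same way to $m^2L$ elements. The law of $X$ does not depend on $I$.

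*Step 1 (the predictor).* Include the labels in $F$ surely, and include the other labels in $G$ with probability $1/m$. The size is at most $2mL$.

Let $i^*(X,t)$ be the largest $i$ such that all labels in the rows before $i$ occur in $F$ and all labels in row $i$ occur in $G$. Let $j^*(t,Y)$ be the first row containing $Y$. Checking the cases $j^*<i^*$, $j^*=i^*$, and $j^*>i^*$ gives $u(X,Y)\ge(i^*-j^*+1)/m$. The two link laws give $\mathbb Ei^*\ge(m+1)/2\ge\mathbb Ej^*$. Hence $\operatorname{err}\le1-1/m$.

*Step 2 (the budget of an expansion).* Fix an expansion, and write $T_2(t)=\{y:(t,y)\in T_2\}$. Let $e_i(t)$ be the fraction of entries in row $i$ that lie in $T_2(t)$, and put $\Sigma_i=\sum_{j\ge i}e_j$. Define

$$
v(X)=\frac{|C^\oplus(X)|}{m^2L}\in[0,m],\qquad a=\mathbb Ev(X),
$$

$$
p_i(t)=\mathbb P\{T_2(t)\subseteq C^\oplus(X)\mid t,I=i\},\qquad
h_i(t)=\mathbb E[v(X)\mid t,I=i].
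$$

Because $(X,t)\in T_1$ implies $T_2(t)\subseteq C^\oplus(X)$,

$$
m(1-\operatorname{bud})\le\mathbb E\sum_i(p_i+e_i-1)\le\mathbb E\sum_ip_ie_i
\le\frac14+\mathbb E\sum_{i:\,\Sigma_i>1/4}p_ie_i.\tag{A.5}
$$

*Step 3 (sampling).* Condition on $I=i$, and let $N$ count the entries in rows $i,\dots,m$ that lie in $C^\oplus(X)$. Given $X$, row $i$ is a sample without replacement from $G$, and the later rows are independent and uniform.

Let $\Delta$ be $m^2L$ minus the number of distinct labels in $G$. The fraction of elements of $G$ lying in $C^\oplus(X)$ is at most $v+\Delta/(m^2L)$, and the fraction of all labels lying there is $v/m$. Exponential moments of a sum sampled without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4). Thus

$$
\mathbb E[\exp(N-4Lv)\mid X,I=i]\le\exp(2\Delta/m^2).
$$

Each successive element of $G$ repeats an earlier one with conditional probability at most $1/m$. So $\Delta$ is stochastically dominated by a $\operatorname{Bin}(m^2L,1/m)$ variable, and $\mathbb E\exp(2\Delta/m^2)\le\exp(4L/m)\le2$ for large $m$. Markov's inequality gives

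$$
\mathbb P(N\ge4Lv+L/8\mid I=i)\le2\exp(-L/8)\le2/m^2.
$$

If $T_2(t)\subseteq C^\oplus(X)$, then $N\ge L\Sigma_i$. Outside the event just bounded, this inclusion and $\Sigma_i>1/4$ force $v>\Sigma_i/8$. By Markov's inequality given $t$, we obtain $p_i\le8h_i/\Sigma_i+r_i$ whenever $\Sigma_i>1/4$, where $r_i(t)\ge0$ and $\mathbb Er_i\le2/m^2$.

In the sum $\sum_{i:\Sigma_i>1/4}e_i/\Sigma_i$, the last term is at most 1 and each earlier term is at most $\ln(\Sigma_i/\Sigma_{i+1})$. The sum is therefore at most $1+\ln(4m)$, and (A.5) gives

$$
m(1-\operatorname{bud})\le\frac14+\frac2m+8\{1+\ln(4m)\}\,\mathbb E\max_ih_i.\tag{A.6}
$$

*Step 4 (a maximal inequality).* Let $\mathcal F_i$ be the $\sigma$-field generated by the rows before $i$, and put $M_i=\mathbb E[h_i\mid\mathcal F_i]$. Let $F^\circ$ be the multiset of all entries of $t$, and let $G^\circ$ be an independent multiset of $m^2L$ uniform labels. Then $M_i=\mathbb E[v(F^\circ,G^\circ)\mid\mathcal F_i]$, so $(M_i)$ is a martingale with values in $[0,m]$ and mean $a$. Doob's inequality gives

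$$
\mathbb E\max_iM_i\le\int_0^m\min(1,a/b)\,db=a+a\ln(m/a),
$$

where the right side is read as 0 at $a=0$.

Given $I=i$ and $\mathcal F_i$, generate $G$ from $m^2$ independent groups of $L$ labels, one of which is row $i$. The centered conditional expectations of $v$ given the separate groups are orthogonal, and by symmetry each has the law of $h_i-M_i$. Bessel's inequality gives $m^2\,\mathbb E(h_i-M_i)^2\le\mathbb Ev^2\le ma$. Summing over $i$ yields $\mathbb E\max_i|h_i-M_i|\le\sqrt a$. With (A.6),

$$
m(1-\operatorname{bud})\le\Phi(a):=\frac14+\frac2m+8\{1+\ln(4m)\}\bigl\{\sqrt a+a+a\ln(m/a)\bigr\}.
$$

The function $\Phi$ is increasing and concave on $[0,m]$. By Jensen's inequality, the bound also holds for random expansions. At $a=1/(400\ln^2m)$, the value $\Phi(a)$ tends to $0.67$ as $m\to\infty$. For large $m$, therefore,

$$
\operatorname{bud}\le1-\frac1m\quad\Longrightarrow\quad
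\operatorname{size}\ge\frac{m^2L}{400\ln^2m}.\tag{A.7}
$$

*Step 5 (the level $\alpha$).* Put $\beta=\alpha m/(m-1)$, which is below 1 for large $m$. With probability $\beta$, use the chain above. Otherwise use a new covariate value, a new report, and the label 1. Predicting $\{1\}$ at the new covariate value, Step 1 gives error at most $\alpha$ and size at most $1+2\beta mL\le3\beta mL$.

A random expansion of budget at most $\alpha$ restricts to one of budget at most $1-1/m$ on the original chain. By (A.7), its size on the enlarged chain is at least $\beta m^2L/(400\ln^2m)$. Hence

$$
\Gamma_\alpha(m^3L)\ge\frac m{1200\ln^2m}.
$$

For general $K$, take the largest $m$ with $m^3\lceil16\ln m\rceil\le K$ and add unused labels. This $m$ has order $(K/\ln K)^{1/3}$, which completes the proof. ∎
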